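# The optimal cost of strong convergence for split feasibility problems: multirate golden ratio-type algorithms and matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many subgradients and operator products a deterministic method needs to approximate the minimum-norm solution of a consistent split feasibility problem in infinite-dimensional Hilbert spaces. The two sets are sublevel sets of convex functions, and the three kinds of oracle call have arbitrary prices. The problem classes are defined by Hölder smoothness and by power bounds, above a fixed threshold, on approximate Lagrange multipliers. The optimal cost is a sum of three separate terms, one for each oracle.

A single relaxed algorithm attains this cost without knowing the class, apart from an additive logarithmic term for estimating the operator norm. It uses averages of golden ratio type and projections onto intersections of at most seven half-spaces. It converges strongly, with an explicit bound, whenever the subdifferentials are bounded on bounded sets.

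The main tool is a decoupling theorem for consistent finite systems of convex inequalities. Each inequality may be given its own number of oracle calls, and one computed point satisfies each of them to the order of accuracy that is optimal for that inequality alone.

**Keywords:** Split feasibility problem; golden ratio algorithm; minimum-norm solution; strong convergence; oracle complexity

**AMS 2020 Classification:** 47J25; 65K05; 90C25; 90C60

## 1 Introduction

Consider a bounded linear operator $\mathcal B:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces and two convex functions $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$. For the sets $\mathcal C=\{c\le0\}$ and $\mathcal Q=\{q\le0\}$, the split feasibility problem of Censor and Elfving [2] asks for a point of

$$\Omega=\{x\in\mathcal H_1:\ c(x)\le0,\ q(\mathcal Bx)\le0\}.\tag{1}$$

Byrne's CQ algorithm [3] needs the projections onto both sets and a bound on $\|\mathcal B\|$. Yang [4] replaced the sets by subgradient half-spaces.

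Ahmad, Kumam and Seangwattana [1] recently combined this relaxation with multi-step inertia, conjugate gradient-like directions and a monotone adaptive step length. They also used the average

$$v_n=(1-\xi)u_n+\xi v_{n-1},\qquad \xi\in[0,1),\tag{2}$$

either at every iteration, as in Malitsky's golden ratio algorithm [5], or at alternate iterations, as in [6]. Their aim is a fast relaxed method that does not need $\|\mathcal B\|$ and converges strongly to $z^*=P_\Omega0$. Their theorems give no rate, and the evidence for acceleration is numerical. This leaves a basic question: **how fast can strong convergence be with these oracles, and can one method reach that speed without knowing the problem constants?**

Earlier work addresses parts of this question.

- Haugazeau's method [7] and its block-iterative extensions [8] converge strongly. Pang [9] obtained sublinear rates under an error bound.
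- Inertial Tikhonov methods for smooth or proximable functions [10, 11] combine minimum-norm convergence with fast decay of function values.
- Accelerated level methods [12, 13, 14] adapt to unknown Hölder smoothness, but call all the functions equally often.
- Sliding methods [15, 16, 17] separate the counts for different oracles by inner loops tuned to the problem constants. Backtracking variants for sums of two functions have also been proposed.
- For smooth constraints with Lagrange multipliers, logarithmic and nearly logarithmic gradient counts are known [18, 19].

We answer the question for deterministic methods on the classes of Definition 2. Suppose, for example, that Lagrange multipliers exist and that the subgradients of $c$ and $q$ have Hölder exponents $\nu$ and $\mu$. The numbers of calls that are necessary, and simultaneously sufficient, for $\|z-z^*\|\le\eta$ have the following orders.

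| Oracle | Exponent $0$ (Lipschitz function) | Exponent in $(0,1)$ | Exponent $1$ |
|---|---|---|---|
| $c$ | $\eta^{-2}$ | $\eta^{-2(1-\nu)/(1+3\nu)}$ | $\log(1/\eta)$ |
| $q$ | $\eta^{-2}$ | $\eta^{-2(1-\mu)/(1+3\mu)}$ | $\log(1/\eta)$ |
| $\mathcal B,\mathcal B^*$ (exponent $\mu$) | $\eta^{-1}$ | $\eta^{-(1-\mu)/(1+\mu)}$ | $\log(1/\eta)$ |

Several entries are suggested by the cited work, and our hard examples adapt classical constructions [20–23]. To our knowledge, the new points are these:

1. Any finite number of constraints can be decoupled without problem constants or inner loops (Theorem 1).
2. One algorithm has an explicit bound on the cost of strong convergence, with no constraint qualification (Theorem 2).
3. For arbitrary prices, that algorithm is optimal on all the classes, including the middle column and classes without multipliers. Not knowing $\|\mathcal B\|$ costs only an additive logarithm (Theorem 3).

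Our algorithms let $\xi$ in (2) tend to one, and they replace alternation by a separate period for each oracle. The coefficients of the stored iterates and subgradients come from a small projection problem.

Section 2 collects the tools. Section 3 proves the decoupling theorem, and Section 4 develops the strongly convergent algorithm. Section 5 gives the lower bounds and two applications, and Section 6 concludes.

## 2 Preliminaries

We use standard facts about subdifferentials and Lagrange duality from [24].

**Assumption 1** The set $\Omega$ is nonempty. The functions $c$ and $q$ are convex and continuous, and their subdifferentials are bounded on bounded sets.

Write $R=\|z^*\|$. A *call* of a function returns its value and one subgradient at a chosen point. A call of $c$ has price $\kappa_1>0$, a call of $q$ has price $\kappa_2>0$, and a product with $\mathcal B$ or $\mathcal B^*$ has price $\kappa_3>0$. The *cost* of a computation is the sum of these prices; vector arithmetic is not charged. Put $\kappa=\kappa_1+\kappa_2+\kappa_3$.

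**Definition 1** Let $\nu\in[0,1]$. A convex function $f$ is *$(\nu,M)$-smooth* on a convex set if, for all $u,u'$ in that set and all $s\in\partial f(u)$,
$$f(u')\le f(u)+\langle s,u'-u\rangle+M\|u'-u\|^{1+\nu}.$$
We also use this definition with a seminorm. If the subgradients are bounded by $L$ on the set, then $f$ is $(0,2L)$-smooth there.

Let $H(u)=\{u':\langle u,u'-u\rangle\ge0\}$ be Haugazeau's half-space. Every nonempty closed convex set $D$ lies in $H(P_D0)$, and

$$\|u'-u\|^2\le\|u'\|^2-\|u\|^2\qquad\text{for }u'\in H(u).\tag{3}$$

In particular,

$$\Omega\subseteq H(z)\quad\Longrightarrow\quad\|z-z^*\|\le t(z):=(R^2-\|z\|^2)^{1/2}.\tag{4}$$

Throughout, $\xi_k=k^2/(k+1)^2$. The first lemma is a form of the estimate behind Lan's accelerated level methods [12].

**Lemma 1** *Let $f$ be $(\nu,M)$-smooth for a seminorm $|\cdot|$ on a convex set containing $\bar v_0$ and the points $a_k,p_k$, $0\le k<n$. Put*
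$$w_k=(1-\xi_k)a_k+\xi_k\bar v_k,\qquad \bar v_{k+1}=(1-\xi_k)p_k+\xi_k\bar v_k.$$
*Suppose that $f(w_k)+\langle s_k,p_k-w_k\rangle\le0$ for some $s_k\in\partial f(w_k)$, and that $\sum_k|p_k-a_k|^2\le D^2$. Then*
$$f(\bar v_n)\le4MD^{1+\nu}n^{-(1+3\nu)/2}.$$

**Proof** The affine function $f(w_k)+\langle s_k,\cdot-w_k\rangle$ is nonpositive at $p_k$ and is at most $f(\bar v_k)$ at $\bar v_k$. Also $|\bar v_{k+1}-w_k|\le2|p_k-a_k|/(k+1)$. Smoothness therefore gives
$$(k+1)^2f(\bar v_{k+1})\le k^2f(\bar v_k)+4Mn^{1-\nu}|p_k-a_k|^{1+\nu}.$$
Sum over $k$ and use Hölder's inequality, $\sum_k|p_k-a_k|^{1+\nu}\le n^{(1-\nu)/2}D^{1+\nu}$. ∎

For $\lambda\in[0,\infty)^2$, let $x_\lambda$ be the minimizer of
$$L_\lambda(x)=\tfrac12\|x\|^2+\lambda_1c(x)+\lambda_2q(\mathcal Bx),$$
and put $\operatorname{gap}(\lambda)=\frac12R^2-L_\lambda(x_\lambda)$. The Lagrange multipliers, when they exist, are the zeros of this function. For $\delta>0$, let $R_\delta$ be the least norm of a point with $c(x)\le\delta$ and $q(\mathcal Bx)\le\delta$.

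**Lemma 2** *Under Assumption 1, the following hold.*

*(i) $\frac12\|x_\lambda-z^*\|^2\le\operatorname{gap}(\lambda)$.*

*(ii) There is $s^*\in\partial q(\mathcal Bx_\lambda)$ such that $E(y)=q(y)-q(\mathcal Bx_\lambda)-\langle s^*,y-\mathcal Bx_\lambda\rangle\ge0$ satisfies, for all $x$ and $y$,*
$$\tfrac12(R^2-\|x\|^2)-\operatorname{gap}(\lambda)+\lambda_2E(y)\le\lambda_1c(x)+\lambda_2q(y)+\lambda_2\langle s^*,\mathcal Bx-y\rangle.\tag{5}$$

*(iii) For each $\delta>0$, some $\lambda$ satisfies $\operatorname{gap}(\lambda)+\delta(\lambda_1+\lambda_2)=\frac12(R^2-R_\delta^2)$. Moreover, $\inf_\lambda\operatorname{gap}(\lambda)=0$.*

**Proof** Part (i) follows from the strong convexity of $L_\lambda$ and from $L_\lambda(z^*)\le R^2/2$.

For (ii), choose $s^*\in\partial q(\mathcal Bx_\lambda)$ with $0\in x_\lambda+\lambda_1\partial c(x_\lambda)+\lambda_2\mathcal B^*s^*$. The minimum of $L_\lambda$ is unchanged when $q$ is replaced by its linearization at $\mathcal Bx_\lambda$ with slope $s^*$. The value of this linearization at $\mathcal Bx$ is $q(y)-E(y)+\langle s^*,\mathcal Bx-y\rangle$, which gives (5).

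For (iii), $z^*$ is a Slater point for the problem defining $R_\delta$. Hence some $\lambda$ satisfies $\min L_\lambda-\delta(\lambda_1+\lambda_2)=R_\delta^2/2$. As $\delta\to0$, the solutions of these problems stay in the ball of radius $R$, and their weak cluster points lie in $\Omega$. Thus $R_\delta\to R$. ∎

## 3 A multirate golden ratio-type algorithm

Let $f_1,\dots,f_m$ be continuous convex functions on a real Hilbert space. Suppose that $S=\bigcap_i\{f_i\le0\}$ is nonempty.

**Algorithm 1** (Multirate averaging)

**Initialization:** Choose positive integers $n_1,\dots,n_m$ and a common multiple $N$. Put $u_0=v_0=0$. For $n=0,\dots,N-1$, perform the following steps.

**Step 1.** For each $i$ such that $k=nn_i/N$ is an integer, call $f_i$ at $w=(1-\xi_k)u_n+\xi_kv_n$. With the returned subgradient $s$, set
$$\Pi_i=\{u:f_i(w)+\langle s,u-w\rangle\le0\}\cap H(u_n).$$
Leave the other sets $\Pi_i$ unchanged.

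**Step 2.** Let $u_{n+1}$ be the point of least norm in $\Pi_1\cap\dots\cap\Pi_m$.

**Step 3.** Put $v_{n+1}=(1-\xi_n)u_{n+1}+\xi_nv_n$.

A *block* of $f_i$ consists of the $N/n_i$ consecutive iterations that begin with a call of $f_i$.

**Remark 1** When all the $n_i$ are equal, this is essentially an accelerated level method with level zero [12–14]. Here each constraint keeps its own two half-spaces for a whole block, while all constraints share one average.

**Theorem 1** *Let $R_S=\|P_S0\|$, and suppose that each $f_i$ is $(\nu_i,M_i)$-smooth on the ball of radius $R_S$ about the origin. Algorithm 1 calls $f_i$ exactly $n_i$ times, $\|v_N\|\le R_S$, and*
$$f_i(v_N)\le\frac{4M_iR_S^{1+\nu_i}}{n_i^{(1+3\nu_i)/2}}\qquad(i=1,\dots,m).$$

**Proof** By induction, $S$ lies in every $\Pi_i$ and every $H(u_n)$. Thus the algorithm is well defined and $\|u_n\|\le R_S$. An iteration with a call has $u_{n+1}\in H(u_n)$, and one without a call has $u_{n+1}=u_n$. Hence $\|u_n\|$ is nondecreasing.

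Fix $i$ and put $d=N/n_i$. Step 3 gives $n^2v_n=\sum_{j=1}^n(2j-1)u_j$. Therefore $\|v_N\|\le R_S$, and

$$v_{(k+1)d}=(1-\xi_k)p_k+\xi_kv_{kd},\tag{6}$$

where $p_k$ is a convex combination of $u_{kd+1},\dots,u_{(k+1)d}$.

All these points lie in the set $\Pi_i$ formed at iteration $kd$. So $p_k$ satisfies the subgradient inequality defining that set, and (3) gives
$$\|p_k-u_{kd}\|^2\le\|u_{(k+1)d}\|^2-\|u_{kd}\|^2.$$
The right-hand sides sum to at most $R_S^2$. Apply Lemma 1 with $a_k=u_{kd}$ and $\bar v_k=v_{kd}$. ∎

The bound for $f_i$ does not involve $m$, the other functions or their numbers of calls. Remark 3 below shows that it is optimal up to an absolute factor.

## 4 A strongly convergent multirate algorithm

To separate $q$ from $\mathcal B$, we work with points $u=(x,y)\in\mathcal H_1\times\mathcal H_2$ and the functions
$$f_1(u)=c(x),\qquad f_2(u)=q(y),\qquad f_3(u)=\|\mathcal Bx-y\|^2.$$
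Their feasible set is $S=\{(x,\mathcal Bx):x\in\Omega\}$.

For a reference point $z\in\mathcal H_1$ and a norm estimate $b>0$, put
$$\Psi(x,y)=\|x\|^2+b^{-2}\|y-\mathcal Bz\|^2,\qquad H_\Psi(u)=\{u':\langle\nabla\Psi(u),u'-u\rangle\ge0\}.$$
Then $H_\Psi(z,\mathcal Bz)=H(z)\times\mathcal H_2$, and

$$\|x'-x\|^2+b^{-2}\|y'-y\|^2\le\Psi(u')-\Psi(u)\qquad\text{for }u'\in H_\Psi(u).\tag{7}$$

The estimate $b$ starts at any $b_0>0$ and is shared by all runs of the next procedure.

**Algorithm 2** (Sweep$(z,s,\tau)$, for $z\in\mathcal H_1$, $s\in\mathcal H_2$ and $\tau>0$)

**Initialization:** For $i=1,2,3$, let $n_i$ be the least of $1,2,4,\dots$ with $n_i\ge\tau/\kappa_i$. Put $N=\max_in_i$, $u_0=v_0=(z,\mathcal Bz)$, and
$$\Pi_0=\{(x,y):\langle s,\mathcal Bx-y\rangle\le0\}.$$
The blocks of $f_3$ are called *segments*. For $n=0,\dots,N-1$, perform the following steps.

**Step 1.** Perform Step 1 of Algorithm 1 with $H_\Psi(u_n)$ in place of $H(u_n)$.

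**Step 2.** Let $u_{n+1}$ minimize $\Psi$ on $\Pi=\Pi_0\cap\Pi_1\cap\Pi_2\cap\Pi_3$.

**Step 3.** Put $v_{n+1}=(1-\xi_n)u_{n+1}+\xi_nv_n$.

**Step 4.** If this iteration ends a segment, let $z^+$ be the point of least norm in $\{x:(x,\mathcal Bx)\in\Pi\}$.

- If $\|\mathcal B(z^+-z)\|>b\|z^+-z\|$, double $b$, discard the segment and run it again.
- Otherwise replace $z$ by $z^+$, also in $\Psi$. Reset $u_{n+1}$ to $(z^+,\mathcal Bz^+)$ and leave $v_{n+1}$ unchanged.

**Output:** The final reference point $z'$ and the average $(\bar x,\bar y)=v_N$.

**Algorithm 3** (Strongly convergent multirate algorithm)

**Initialization:** Put $b=b_0$, $z=0$, $T=\kappa$ and $k=0$.

**Step 1.** Let $J$ be the largest integer with $2^{-J}T\ge\kappa_2+\kappa_3$. Put $\tau_j=2^{j-J}T$ and $y_{-1}=\mathcal Bz$. For $j=0,\dots,J$, take $s_j\in\partial q(y_{j-1})$ and run Sweep$(z,s_j,\tau_j)$, obtaining $z'_j$ and $(x_j,y_j)$. All these sweeps start from the same $z$ and share their first call of $c$, which is at $z$.

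**Step 2.** Replace $z$ by a point $z'_j$ of largest norm. Let $\gamma_k$ be the resulting increase in $\|z\|^2$.

**Step 3.** If $\gamma_k>4(3/4)^k\gamma_0$, double $T$ and put $k=0$. Otherwise increase $k$ by one. Return to Step 1.

One pass through these three steps is a *round*. The rounds with a given $T$ form a *stage*.

**Remark 2** The only parameters are $b_0$ and the three prices. Each projection involves at most seven half-spaces, and a bounded number of vectors is stored. The update of $s_j$ resembles the multiplier update of an augmented Lagrangian method. The doubling test is related to the restart rules in [25].

Put $\bar b=\max\{b_0,2\|\mathcal B\|\}$. The following constants enter only the analysis.

**Assumption 2** The function $c$ is $(\nu,M_1)$-smooth on the ball of radius $2R$, and $q$ is $(\mu,M_2)$-smooth on the ball of radius $34\bar bR$. Both balls are centered at the origin.

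Assumption 1 implies Assumption 2 with $\nu=\mu=0$.

**Lemma 3** *Let Assumptions 1 and 2 hold, and let $\Omega\subseteq H(z)$. Then Sweep$(z,s,\tau)$ terminates, $b$ remains at most $\bar b$, and $\Omega\subseteq H(z')$. Moreover, $\gamma=\|z'\|^2-\|z\|^2\ge0$, and with $r=\mathcal B\bar x-\bar y$,*

$$\|\bar x\|^2\le\|z\|^2+2\gamma,\qquad\|\bar y\|\le2\bar bR,\qquad\langle s,r\rangle\le0,\qquad\|r\|\le\frac{4\bar b\sqrt\gamma}{n_3},\tag{8}$$

$$c(\bar x)\le\frac{16M_1\gamma^{(1+\nu)/2}}{n_1^{(1+3\nu)/2}},\qquad q(\bar y)\le\frac{16M_2(\bar b^2\gamma)^{(1+\mu)/2}}{n_2^{(1+3\mu)/2}}.\tag{9}$$

**Proof** Each $u_n$ used in Step 1 either equals $(z,\mathcal Bz)$ or minimizes the current $\Psi$ on $\Pi$. By induction, $S\subseteq\Pi$ at all times and $\Omega\subseteq H(z^+)$, so all the minimizers exist. A doubling requires $b<\|\mathcal B\|$. Hence $b\le\bar b$, and only finitely many segments are discarded. From now on we consider only the retained ones.

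*One segment.* Let segment $l$ change the reference point from $z_{l-1}$ to $z_l$, and put $\Delta_l=\|z_l\|^2-\|z_{l-1}\|^2$. Throughout this segment, $\Pi_3\subseteq H(z_{l-1})\times\mathcal H_2$. Thus $\|z_l-z_{l-1}\|^2\le\Delta_l$, and $\sum_l\Delta_l=\gamma\ge0$.

Every iteration makes a call, so $\Psi(u_n)$ is nondecreasing within the segment. The last set $\Pi$ contains $(z_l,\mathcal Bz_l)$, and the test in Step 4 is passed. Hence each point $u=(x,y)$ produced by Step 2 in the segment satisfies

$$\Psi(u)\le\Psi(z_l,\mathcal Bz_l)\le\|z_l\|^2+\|z_l-z_{l-1}\|^2\le\|z_{l-1}\|^2+2\Delta_l.\tag{10}$$

By (7), it also satisfies

$$\|x-z_{l-1}\|^2+b^{-2}\|y-\mathcal Bz_{l-1}\|^2\le2\Delta_l.\tag{11}$$

It follows that
$$\|x\|^2\le\|z\|^2+2\gamma\le2R^2,\qquad\|y\|\le\bar b\big(\|z_{l-1}\|+\sqrt{2\Delta_l}\big)\le2\bar bR.$$
These points also lie in $\Pi_0$, so averaging proves the first three inequalities in (8).

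*The blocks.* Identity (6) still holds for each $f_i$, with $p_k$ an average of the points produced by Step 2 in block $k$. Let $a_k$ be the value of $u_n$ used at the call that opens the block. We claim that, for $i=1,2$,

$$\sum_k\|(p_k-a_k)_x\|^2\le2\gamma,\qquad\sum_k\|(p_k-a_k)_y\|^2\le3\bar b^2\gamma.\tag{12}$$

If $n_i\ge n_3$, the blocks subdivide the segments. As in Theorem 1, the bounds (7) telescope within each segment. By (10) their sum is at most $2\Delta_l$, which proves (12).

If $n_i<n_3$, a block is a union of segments $l_0+1,\dots,l_1$, and $a_k=(z_{l_0},\mathcal Bz_{l_0})$. Put $\Delta=\|z_{l_1}\|^2-\|z_{l_0}\|^2$. The set $\Pi_i$ lies in $H(z_{l_0})\times\mathcal H_2$ throughout the block. Thus, for a point $(x,y)$ of segment $l$, both $x$ and $z_{l-1}$ belong to $H(z_{l_0})$. Now (3), (10) and (11) give
$$\|x-z_{l_0}\|^2\le2\Delta,\qquad\|y-\mathcal Bz_{l_0}\|\le\bar b\big(\sqrt{2\Delta_l}+\sqrt{\Delta-\Delta_l}\big)\le\bar b\sqrt{3\Delta}.$$
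Averaging within blocks and summing over them proves (12).

Lemma 1 and (12) yield (9). Finally, $f_3$ is $(1,1)$-smooth for the seminorm $|(x,y)|=\|\mathcal Bx-y\|$. For its blocks, (11) gives $\sum_k|p_k-a_k|^2\le4\bar b^2\gamma$. Lemma 1 then gives the bound on $\|r\|$. ∎

For $t>0$ and $\lambda\in[0,\infty)^2$, put
$$\alpha_1=\lambda_1M_1t^{\nu-1},\qquad\alpha_2=\lambda_2M_2\bar b^{1+\mu}t^{\mu-1},$$
and define

$$W(t)=\kappa+\inf_{\operatorname{gap}(\lambda)\le t^2/8}\Big\{\kappa_1\alpha_1^{2/(1+3\nu)}+\kappa_2\alpha_2^{2/(1+3\mu)}+\kappa_3\alpha_2^{1/(1+\mu)}\Big\}.\tag{13}$$

This function is nonincreasing, and it is finite by Lemma 2(iii). Write $T^*(t)=10^8W(t)$; we do not optimize numerical constants.

**Lemma 4** *Under Assumptions 1 and 2, a round with budget $T$ that starts with $t=t(z)>0$ increases $\|z\|^2$ by*
$$\gamma\ge\frac{t^2}{4}\min\Big\{1,\Big(\frac{T}{T^*(t)}\Big)^4\Big\}.$$

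**Proof** We may assume that $\gamma<t^2/4$. Take any $\theta\in(0,1/2)$ with $\gamma\le\theta^2t^2$. Every sweep of the round satisfies (8) and (9) with $\theta^2t^2$ in place of its own gain.

Fix $\lambda$ with $\operatorname{gap}(\lambda)\le t^2/8$, and take $s^*$ and $E$ from Lemma 2. Put $r_j=\mathcal Bx_j-y_j$ and $X_j=\frac18+\lambda_2E(y_j)/t^2$. Since $R^2-\|x_j\|^2\ge t^2/2$ and $\langle s_j,r_j\rangle\le0$, inequality (5) gives

$$t^2X_j\le\lambda_1c(x_j)+\lambda_2q(y_j)+\lambda_2\langle s^*-s_j,r_j\rangle.\tag{14}$$

Let $\omega>0$ satisfy $\omega\|r_j\|\le32\bar bR$. Smoothness of $q$ and the inequality $E(y_{j-1}+\omega r_j)\ge0$ give

$$\langle s^*-s_j,r_j\rangle\le\omega^{-1}E(y_{j-1})+M_2\omega^\mu\|r_j\|^{1+\mu}.\tag{15}$$

Define
$$\varepsilon(\tau)=\alpha_1\Big(\frac{\kappa_1}{\tau}\Big)^{(1+3\nu)/2}+\alpha_2\Big(\frac{\kappa_2}{\tau}\Big)^{(1+3\mu)/2}+\alpha_2\Big(\frac{\kappa_3}{\tau}\Big)^{1+\mu}.$$
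For $j\ge1$, take $\omega=8$ in (15). Then (8), (9) and (14) give

$$X_j\le128\,\theta\,\varepsilon(\tau_j)+X_{j-1}/8.\tag{16}$$

For $j=0$, Lemma 2(i) and (4) give $\|z-x_\lambda\|\le3t/2$. Since $\|\mathcal B\|\le\bar b/2$, we obtain $E(y_{-1})\le M_2(\bar bt)^{1+\mu}$. Taking $\omega=1/\theta$ in (15) now gives
$$X_0\le16\,\theta\,\varepsilon(\tau_0)+17\,\theta\,\alpha_2.$$
As $\tau_0<4\max\{\kappa_2,\kappa_3\}$, we have $\alpha_2\le16\varepsilon(\tau_0)$. Hence $X_0\le288\,\theta\,\varepsilon(\tau_0)$.

The three exponents in $\varepsilon$ lie in $[1/2,2]$, so $\varepsilon(\tau_j)\le4^{J-j}\varepsilon(T)$. Iterating (16) yields
$$\tfrac18\le X_J\le288\,\theta\,\varepsilon(T)\sum_{j=0}^J2^{j-J}\le576\,\theta\,\varepsilon(T).$$

Let $W_\lambda$ be the expression in braces in (13). Each term of $\varepsilon(T)$ is at most $\max\{(W_\lambda/T)^{1/2},(W_\lambda/T)^2\}$. Taking the infimum over $\lambda$, we obtain
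$$1\le13824\,\theta\max\Big\{\Big(\frac{W(t)}T\Big)^{1/2},\Big(\frac{W(t)}T\Big)^2\Big\}\le2\theta\max\Big\{1,\Big(\frac{T^*(t)}T\Big)^2\Big\}.$$
Let $\theta$ decrease to $\sqrt\gamma/t$. ∎

**Theorem 2** *Under Assumption 1, the points $z$ produced by Algorithm 3 converge strongly to $z^*$. There is an absolute constant $C$ with the following property. For any constants satisfying Assumption 2 and any $\eta\in(0,R]$, all these points satisfy $\|z-z^*\|\le\eta$ after a cost of at most*

$$C\left(W(\eta)+\int_\eta^RW(t)\,\frac{dt}{t}+\kappa\log_2\frac{\bar b}{b_0}\right).\tag{17}$$

**Proof** All implicit constants in this proof are absolute.

*The cost of a round.* A segment needs a bounded number of operator products. Apart from the shared call, a sweep with $\tau\ge\kappa_2+\kappa_3$ makes $n_1-1\le2\tau/\kappa_1$ calls of $c$. It also makes $O(\tau/\kappa_2)$ calls of $q$ and $O(\tau/\kappa_3)$ products. Thus a round costs $O(T)$, not counting discarded segments.

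A discarded segment makes at most $1+n_i/n_3\le2+2\kappa_3/\kappa_i$ calls of $f_i$, so it costs $O(\kappa)$. There are at most $\log_2(\bar b/b_0)$ such segments in the entire run. This accounts for the last term of (17).

*The size of the budget.* Let $t_k$ be the value of $t(z)$ before round $k$ of a stage, and suppose that $t_k>0$ and $T\ge T^*(t_k)$. Then $T\ge T^*(t_j)$ for all $j\le k$, and Lemma 4 gives
$$\gamma_k\le t_k^2\le(3/4)^kt_0^2\le4(3/4)^k\gamma_0.$$
So the budget is doubled only when $T<T^*(t_k)$. It starts at $\kappa$, and $t(z)$ never increases. Therefore

$$T\le2T^*(t(z))\qquad\text{whenever }t(z)>0.\tag{18}$$

*The length of a stage.* Suppose that rounds $0,\dots,K$ of a stage begin with $t(z)>\eta$. If $K\ge1$, round $K-1$ did not end the stage. Hence
$$\frac{t_K^2}{4}\min\Big\{1,\Big(\frac{T}{T^*(\eta)}\Big)^4\Big\}\le\gamma_{K-1}\le4(3/4)^{K-1}t_0^2.$$
Thus the number of such rounds is finite. Taking $K$ maximal, their cost is
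$$O\Big(T+T\log\frac{2T^*(\eta)}{T}+T\log\frac{t_0}{t_K}\Big).$$

The budgets double from one stage to the next and are at most $2T^*(\eta)$. The first two terms therefore sum to $O(T^*(\eta))$. By (18), the last term is at most $2\int_{t_K}^{t_0}T^*(t)\,dt/t$. The intervals $[t_K,t_0]$ of different stages lie in $[\eta,R]$ and have disjoint interiors.

This proves that $t(z)\le\eta$ after cost (17). By (4), all later points are within $\eta$ of $z^*$. Strong convergence follows because Assumption 2 always holds with $\nu=\mu=0$. If $R=0$, then $z=z^*$ throughout. ∎

## 5 Optimality and applications

### Matching lower bounds

**Definition 2** Let $\mathcal H_1=\mathcal H_2=\ell^2$. Fix $\nu,\mu\in[0,1]$, $\sigma\ge0$ and positive numbers $R_0,\beta,A_1,A_2$. The class $\mathcal P$ consists of the problems that satisfy Assumption 1 and the following conditions.

- $\|z^*\|\le R_0$ and $\|\mathcal B\|\le\beta$.
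- For some $M_1$ and $M_2$, the function $c$ is $(\nu,M_1)$-smooth and $q$ is $(\mu,M_2)$-smooth on the whole space.
- For each $t\in(0,R_0]$ there is $\lambda$ with
$$\operatorname{gap}(\lambda)\le t^2/8,\qquad\lambda_1M_1\le A_1t^{-\sigma},\qquad\lambda_2M_2\beta^{1+\mu}\le A_2t^{-\sigma}.$$

Problems with Lagrange multipliers correspond to $\sigma=0$. Positive $\sigma$ admits problems without them.

Put $p_1=1-\nu+\sigma$ and $p_2=1-\mu+\sigma$. Let $\ell_i=\log(R_0/\eta)$ if $p_i=0$, and let $\ell_i=1$ otherwise. Define
$$N_1=\ell_1\Big(\frac{A_1}{\eta^{p_1}}\Big)^{\frac2{1+3\nu}},\qquad N_2=\ell_2\Big(\frac{A_2}{\eta^{p_2}}\Big)^{\frac2{1+3\mu}},\qquad N_3=\ell_2\Big(\frac{A_2}{\eta^{p_2}}\Big)^{\frac1{1+\mu}}.$$

**Theorem 3** *Suppose that $A_i\ge27R_0^{p_i}$ for $i=1,2$, and that $0<\eta\le R_0/18$. The least worst-case cost at which a deterministic method can guarantee $\|z-z^*\|\le\eta$ on $\mathcal P$ is*
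$$\Theta(\kappa_1N_1+\kappa_2N_2+\kappa_3N_3).$$
*For every $b_0\in(0,\beta]$, Algorithm 3 attains this cost up to an additive term $O(\kappa\log(\beta/b_0))$. The implicit constants depend only on $\nu$, $\mu$ and $\sigma$.*

**Proof** *Upper bound.* We have $\bar b\le2\beta$. In (13) we may therefore take $\alpha_1\le A_1t^{-p_1}$ and $\alpha_2\le4A_2t^{-p_2}$. Both bounds exceed one for $t\le R_0$, so they absorb the term $\kappa$. Integration in (17) gives the assertion about Algorithm 3, and $b_0=\beta$ gives the upper bound on the least cost.

*Lower bound.* It suffices to show, for each $i$, that some problem in $\mathcal P$ forces at least a constant multiple of $N_i$ calls of oracle $i$.

The examples use orthonormal systems $(e_k)$ and $(e'_k)$, and we write $x_k=\langle x,e_k\rangle$. A constraint that is not mentioned is the constant $-1$. Only the oracle being counted depends on vectors other than $e'_1$, which is fixed in advance.

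Before answering call number $n$ of that oracle, choose $e_n$ and $e'_{n+1}$ orthogonal to all queries so far, including the current one. At the end, choose the remaining vectors orthogonal to all queries and to the output. In each example the answers depend only on vectors already chosen, so they agree with the final problem. After $n$ calls, the output has $x_k=0$ for all $k>n$.

Examples 1 and 2 have $\|z^*\|\le9\eta$ and a Slater point $\tilde x$. If the nontrivial constraint has value at most $-a<0$ at $\tilde x$, then its multiplier is at most $\|\tilde x\|^2/(2a)$. For $t\ge18\eta$, the choice $\lambda=0$ meets the last condition of Definition 2. To prove membership in $\mathcal P$, it is therefore enough that the exact multiplier satisfy the bounds for $t=18\eta$.

*Example 1: calls of $c$ when $p_1>0$.* For an integer $K\ge1$, put $\delta=3\eta K^{-3/2}$ and
$$\varphi(x)=\max_{\pi}\Big\{\sum_{k=1}^K\pi_k\big((2K-k)\delta-x_k\big)-\frac\delta2\sum_{k=1}^K\pi_k^2\Big\},$$
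where $\pi$ ranges over the probability vectors. This smoothing follows [21]. Take $c=\varphi$ and $\mathcal B=\beta I$.

The gradient of $\varphi$ has norm at most $1$ and is $1/\delta$-Lipschitz. The linearization error at distance $d$ is thus at most $\min\{2d,d^2/(2\delta)\}$, so $\varphi$ is $(\nu,2\delta^{-\nu})$-smooth.

Suppose that $x_k=0$ for $k\ge n$. Moving weight from an index $k>n$ to the index $n$ increases the expression in braces at a rate of at least $\delta(1-\pi_n+\pi_k)$, which is positive if $\pi_k>0$. Hence the maximizer is supported on $\{1,\dots,n\}$, as the adversary requires.

Every feasible point has $x_k\ge K\delta/2$ for all $k\le K$. After at most $K/2$ calls, the squared error is therefore at least $K^3\delta^2/8>\eta^2$.

The point $\tilde x=3K\delta\sum_{k\le K}e_k$ has norm $9\eta$ and satisfies $\varphi(\tilde x)\le-K\delta$. Consequently,
$$\lambda_1M_1\le9K^2\delta^{1-\nu}\le27\eta^{1-\nu}K^{(1+3\nu)/2}.$$
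Choose the largest $K$ for which the right-hand side is at most $A_1(18\eta)^{-\sigma}$. The hypotheses allow $K=1$, so this $K$ is of order $N_1$.

*Example 2: products when $p_2>0$.* With $x_0=0$, define
$$D_Kx=\frac12\sum_{k=1}^K(x_k-x_{k-1})e'_k,$$
so that $\|D_K\|\le1$. Put $h=3\eta/\sqrt K$ and $\delta=h/(4\sqrt K)$, and take
$$\mathcal B=\beta D_K,\qquad q(y)=\big\|y/\beta-\tfrac h2e'_1\big\|^{1+\mu}-\delta^{1+\mu}.$$
The bidiagonal form shows that each product involves only vectors already chosen.

The linearization error of $\|\cdot\|^{1+\mu}$ from $y$ to $y+r$ is at most
$$\|y+r\|^{1+\mu}+\|y-r\|^{1+\mu}-2\|y\|^{1+\mu}\le2\|r\|^{1+\mu},$$
by the parallelogram identity and concavity. We may thus take $M_2=2\beta^{-1-\mu}$.

By Cauchy–Schwarz, every feasible point has $|x_k-h|\le2\sqrt K\delta=h/2$ for $k\le K$. After at most $K/2$ products, the squared error is at least $Kh^2/8>\eta^2$.

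The Slater point $\tilde x=h\sum_{k\le K}e_k$ has norm $3\eta$ and gives
$$\lambda_2M_2\beta^{1+\mu}\le9\eta^2\delta^{-1-\mu}\le16\eta^{1-\mu}K^{1+\mu}.$$
The largest $K$ for which this is at most $A_2(18\eta)^{-\sigma}$ is of order $N_3$.

*Example 3: the logarithmic cases.* Following [22, 23], put $\Phi(x)=\|D_\infty x-\frac h2e'_1\|^2$. This function is $(1,1)$-smooth. If $x_k=0$ for $k\ge n$, its value and gradient at $x$ involve only $e_1,\dots,e_n$.

Given $A>0$, choose $\rho\in(0,1)$ with $A=2\rho/(1-\rho)^2$. Choose $h$ so that $\hat z=h\sum_{k\ge1}\rho^ke_k$ has norm $R_0$. Direct calculation gives $\hat z+A\nabla\Phi(\hat z)=0$. Hence $\hat z$ is the minimum-norm point of $\{\Phi\le\Phi(\hat z)\}$, with multiplier $A$.

After $n$ calls, the error is at least $\rho^nR_0$. Since $\log(1/\rho)\le\rho^{-1/2}-\rho^{1/2}=\sqrt{2/A}$, accuracy $\eta$ requires
$$n\ge\sqrt{A/2}\,\log(R_0/\eta).$$
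If $p_1=0$, use $A=A_1$, $c=\Phi-\Phi(\hat z)$ and $\mathcal B=\beta I$, and count calls of $c$. If $p_2=0$, use $A=A_2$, $\mathcal B=\beta D_\infty$ and $q(y)=\|y/\beta-\frac h2e'_1\|^2-\Phi(\hat z)$, and count products.

*Calls of $q$.* Let $\tilde c$ be the hard function $c$ of Example 1 or Example 3, built with $\mu,A_2$ in place of $\nu,A_1$. The problem with $\mathcal B=\beta I$ and $q(y)=\tilde c(y/\beta)$ forces a constant multiple of $N_2$ calls of $q$. ∎

**Remark 3**

- With prices $\kappa_i=1/N_i$ and $b_0=\beta$, Algorithm 3 makes $O(N_i)$ calls of oracle $i$ for all three $i$ at once. There is no trade-off between the oracles on these classes.
- In Example 1, take instead $K=n+1$ and $\delta=R_0/(3K^{3/2})$. Then $\frac M2\delta^\nu\varphi$ is $(\nu,M)$-smooth and has a feasible point of norm $R_0$. After $n$ calls, its value at the output is at least $\frac1{36}MR_0^{1+\nu}(n+1)^{-(1+3\nu)/2}$. This classical bound shows that Theorem 1 is optimal up to an absolute factor.

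### Error bounds and exact projections

Suppose that, on the ball of radius $R$,
$$\operatorname{dist}(x,\Omega)\le\Gamma\max\{c(x),q(\mathcal Bx),0\}^{\vartheta},\qquad0<\vartheta\le1.$$
Then $\frac12(R^2-R_\delta^2)\le R\Gamma\delta^\vartheta$. Choosing $R\Gamma\delta^\vartheta=t^2/8$ in Lemma 2(iii) gives multiplier bounds with $\sigma=2/\vartheta-2$. Algorithm 3 needs neither $\Gamma$ nor $\vartheta$.

Exact projections correspond to $c=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ and $q=\frac12\operatorname{dist}(\cdot,\mathcal Q)^2$, for which $\nu=\mu=1$. Bounded linear regularity gives $\vartheta=1/2$, and Theorem 2 then gives cost $O(1/\eta)$.

### Classification problems

The classification model in [1] has a nonsmooth elastic net constraint $c$, and $\mathcal B$ is the hidden-layer output matrix. For a target $\mathsf T$, take $q(y)=\frac12\|y-\mathsf T\|^2-\delta_0$, where the permitted training error $\delta_0$ is large enough for Slater's condition to hold. Then $\nu=0$ and $\mu=1$, and Theorem 2 gives cost
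$$O\big(\kappa_1\eta^{-2}+(\kappa_2+\kappa_3)\log(1/\eta)\big)\qquad(\eta\to0).$$
The constant depends on the problem and on $b_0$, but not on the prices. The price of a matrix product is thus multiplied only by a logarithm, although the nonsmooth constraint is accessed only through half-spaces.

## 6 Conclusion

On the classes of Definition 2, and in the range of Theorem 3, the cost of strong convergence splits into three independent terms. One relaxed algorithm attains their sum without knowing the smoothness, the multipliers or the distance to the solution. An underestimate of the operator norm adds only a logarithmic term.

The results concern consistent problems and count oracle calls, and the lower bounds are for deterministic methods in infinite dimension. We have made no numerical experiments. Inconsistent problems, and implementations with good constants, remain to be studied.
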